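# A short proof of the polyhedral description of the integer single node flow set with two capacities

Claude

*Autonomous unpublished manuscript*

**Keywords:** Mixed integer programming; Single node flow set; Lifting; Polyhedral description

**Abstract.** Agra and Constantino (2016) described the convex hull of the integer single node flow set in which the arc capacities take two values. We give a short derivation of a complete description, for positive integer data with the node capacity larger than both arc capacities. Validity of an inequality on $n$ arcs is expressed by a linear system in $2n+2$ unknowns, and the facets are classified by applying the pigeonhole principle to its tight constraints. The description for two arcs is not used, and follows as a special case. The inequalities obtained are exactly the non-trivial facets, and their coefficients can be computed in polynomial time.

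## 1. Introduction

Single node flow sets are a standard source of cutting planes for fixed charge problems. We consider the set

$$\mathcal X=\Big\{(y,x)\in\mathbb Z_+^{N}\times\mathbb R^{N}:\ \sum_{t\in N}x_t\le D,\quad 0\le x_t\le a_iy_t\ \ (t\in N_i,\ i=1,2)\Big\},$$

where $\{N_1,N_2\}$ is a partition of a set $N$ of $n$ arcs, and $a_1,a_2,D$ are positive integers with $D>\max\{a_1,a_2\}$. The inequalities in this definition are called *trivial*. We take both classes to be non-empty, since otherwise one can add an arc and pass to the face on which its variables vanish. The set $\mathcal P=\operatorname{conv}(\mathcal X)$ is full-dimensional, and it is a polyhedron because the data are rational (Meyer, 1974).

For binary variables and a single capacity, the convex hull was found by Padberg, Van Roy and Wolsey (1985); see Wolsey and Yaman (2021) for generalizations. For integer variables, Agra and Constantino (2006b) treated constant lower and upper bounds. Agra and Constantino (2006a) described $\mathcal P$ for two arcs by *Euclidean inequalities*, whose coefficients come from the algorithm of Hirschberg and Wong (1976). Starting from that description, Agra and Constantino (2016) passed to any number of arcs by means of *lifted Euclidean inequalities*. Their main result, a complete description of $\mathcal P$ with coefficients computable in polynomial time, is the subject of this note. Dash, Günlük and Wolsey (2016) proved a related reduction, from many continuous variables to one, for continuous knapsack sets with two integer variables.

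Our completeness proof needs neither the two-arc description nor any arithmetic property of two-dimensional knapsack polygons. It combines a counting argument with three known ideas:

- At a vertex, at most one unit of capacity is partly used, as in the papers of Padberg et al. (1985) and Agra and Constantino (2006a).
- The lifting coefficients of an arc are read from the edges of a lower convex envelope, as in Gu, Nemhauser and Savelsbergh (1999).
- Facets are extreme among valid inequalities (see Nemhauser and Wolsey, 1988).

The copy of Agra and Constantino (2016) available to us ends before its Section 3. The comparison of methods therefore rests on their introduction, and our notation and grouping of the lifted inequalities may differ from theirs. To make sure that no strength is lost, we also prove that every inequality in our list defines a facet. Hence every complete description of $\mathcal P$ contains this list, up to scaling.

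Section 2 presents the Euclidean inequalities in a form suited to lifting. Section 3 lifts them and proves the description of $\mathcal P$. Section 4 deals with the computation of the coefficients.

## 2. Euclidean inequalities for two arcs

For $w\in\mathbb R^2$ let $r(w)=D-a_1w_1-a_2w_2$. Let $\mathcal Y_\le$, $\mathcal Y_<$ and $\mathcal Y_=$ be the sets of $w\in\mathbb Z^2_+$ with $r(w)\ge0$, $r(w)>0$ and $r(w)=0$, respectively. For $i=1,2$ put

$$\mathcal Y_i=\{w\in\mathbb Z_+^2:-a_iw_i\le r(w)\le0\},\qquad \mathcal Y_{i>}=\mathcal Y_i\setminus\mathcal Y_=,$$

$$\mathcal S_i=\{w\in\mathbb Z_+^2:0\le r(w)<a_i\}.$$

Throughout, $j=3-i$ and $e_i$ is the $i$th unit vector. Subtracting $e_i$ from a point of $\mathcal Y_{i>}$ until $r$ becomes non-negative shows that

$$\mathcal Y_{i>}=\{w+ke_i:\ w\in\mathcal S_i,\ k=1,2,\dots\}.$$

We represent an inequality $\alpha_1w_1+\alpha_2w_2\le\alpha$ by its slack

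$$g(w)=\alpha-\alpha_1w_1-\alpha_2w_2 .$$

**Definition 2.1.** The function $g$ is *supporting* if $\alpha>0$, $g\ge0$ on $\mathcal Y_\le$, and $g$ vanishes at some point of $\mathcal Y_<$. A supporting function is *Euclidean* if it is of one of the following types.

- **(A)** The inequality $g\ge0$ defines a facet of $\operatorname{conv}(\mathcal Y_\le)$.
- **(B)** For some $i$ and some real $\beta$, the inequality $g-\beta r\ge0$ defines a facet of $\operatorname{conv}(\mathcal Y_i)$ that contains no point of $\mathcal Y_=$.
- **(C)** $g=r-\rho$, where $\rho=\min\{r(w):w\in\mathcal Y_\le\}>0$.

Given any affine $g$, call an affine function $\ell(z)=cz-f$ an *$i$-minorant* if

$$\ell(0)\le0,\qquad \ell(a_i)\le\alpha_i,\qquad \ell(r(w))\le g(w)\quad(w\in\mathcal S_i).\tag{2.1}$$

Let $\mathcal L_i(g)$ be the set of $i$-minorants that attain equality in (2.1) at two different arguments of $\ell$. These are the lines along the edges of the lower convex hull of the finite planar set

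$$\{(0,0),\ (a_i,\alpha_i)\}\cup\{(r(w),g(w)):w\in\mathcal S_i\}.\tag{2.2}$$

Exactly one member of $\mathcal L_i(g)$ passes through the rightmost point $(a_i,\alpha_i)$. We call it the *last line* and denote its slope by $\beta_i$.

**Proposition 2.2.** *Let $\ell(z)=\alpha_i+\beta(z-a_i)$ and $h=g-\beta r$. For $w\in\mathcal S_i$ and $k\ge1$,*

$$h(w+ke_i)=\big[g(w)-\ell(r(w))\big]-(k-1)\,\ell(0).\tag{2.3}$$

*Consequently, $\ell$ is an $i$-minorant if and only if $h\ge0$ on $\mathcal Y_{i>}$.*

**Proof.** Both sides of (2.3) equal $g(w)-\beta r(w)-k(\alpha_i-\beta a_i)$. The right-hand side is non-negative for all $k\ge1$ exactly when $\ell(r(w))\le g(w)$ and $\ell(0)\le0$. ∎

The rest of this section only identifies our notation with that of Agra and Constantino (2016). The last line has the least slope among the $i$-minorants through $(a_i,\alpha_i)$, so Proposition 2.2 gives

$$\beta_i=\sup\{g(v)/r(v):v\in\mathcal Y_{i>}\}.\tag{2.4}$$

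Take one arc in each class and put $s_i=a_iy_i-x_i$. The two-arc inequality associated with $g$ is

$$g(y)+\beta_1s_1+\beta_2s_2\ge0.\tag{2.5}$$

For type (A), this is the Euclidean inequality of their Proposition 2.1. For type (B), (2.4) gives $\beta=\beta_i$, and with $h=g-\beta_ir$ inequality (2.5) reads

$$h(y)\ge\beta_i(x_1+x_2-D)+(\beta_j-\beta_i)(x_j-a_jy_j),$$

as in their Propositions 2.2 and 2.3.

The mixed integer rounding inequalities need no separate family. Let $\gamma=D-a_j\lfloor D/a_j\rfloor>0$. The function $g(w)=\lfloor D/a_j\rfloor-w_j$ is of type (A) if it has a zero in $\mathcal Y_=$, and of type (B) with $\beta=0$ otherwise. For this function, (2.5) is equivalent to $x_j-\gamma y_j\le(a_j-\gamma)\lfloor D/a_j\rfloor$. Type (C) will be needed only when $n\ge3$.

## 3. Lifted Euclidean inequalities and the description of the convex hull

We write a general inequality as

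$$\sum_{t\in N}(c_tx_t-f_ty_t)\le\alpha,\tag{3.1}$$

and set $\ell_t(z)=c_tz-f_t$. Regard an arc $t\in N_i$ as $y_t$ *modules* of capacity $a_i$, among which the flow $x_t$ is divided. A module of arc $t$ with load $z$ contributes $\ell_t(z)$ to the left-hand side of (3.1).

**Proposition 3.1.** *Inequality (3.1) is valid for $\mathcal X$ if and only if there are $\alpha_1,\alpha_2$ such that, with $g(w)=\alpha-\alpha_1w_1-\alpha_2w_2$,*

$$g(w)\ge0\quad(w\in\mathcal Y_\le),\qquad \ell_t\text{ satisfies (2.1)}\quad(t\in N_i,\ i=1,2).\tag{3.2}$$

*If (3.1) is valid, one may take $\alpha_i=\max_{t\in N_i}\ell_t(a_i)$.*

**Proof.** Suppose (3.2) holds, and fix $y$. The feasible module loads form a box cut by one half-space, and it suffices to check (3.1) at a vertex of this polytope. At a vertex every module is full or empty, with at most one exception, and if there is an exception the total load is $D$.

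Let $w\in\mathcal Y_\le$ count the full modules of the two classes. They contribute at most $\alpha-g(w)\le\alpha$, and the empty modules contribute at most $0$. An exceptional module of class $i$ has load $r(w)<a_i$, so it contributes at most $g(w)$. Thus (3.1) holds.

Conversely, suppose (3.1) is valid, and choose $t_i\in N_i$ attaining $\alpha_i=\max_{t\in N_i}\ell_t(a_i)$. For $w\in\mathcal Y_\le$, placing $w_1$ full modules on $t_1$ and $w_2$ on $t_2$ gives $g(w)\ge0$. If $w\in\mathcal S_i$, adding a module with load $r(w)$ on $t\in N_i$ gives $\ell_t(r(w))\le g(w)$. Finally, $\ell_t(0)\le0$ because arc $t$ may have arbitrarily many empty modules. ∎

**Definition 3.2.** Inequality (3.1) is a *lifted Euclidean inequality* if there is a Euclidean function $g$ with $g(0)=\alpha$ such that:

1. $\ell_t\in\mathcal L_i(g)$ for all $t\in N_i$ and $i=1,2$;
2. in each class, at least one arc uses the last line;
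3. in type (C), there is an $i$ such that $\mathcal S_i$ is not contained in a line and some $t\in N_i$ has $\ell_t(z)=z-\rho$.

By Proposition 3.1, condition 1 alone implies validity. Conditions 2 and 3 only shorten the list. Restricted to the two arcs given by condition 2, the inequality is (2.5).

**Theorem 3.3.** *The trivial inequalities and the lifted Euclidean inequalities describe $\mathcal P$.*

**Proof.** Let (3.1) define a facet $F$ that is not defined by a trivial inequality. Put $\alpha_i=\max_{t\in N_i}\ell_t(a_i)$, so that (3.2) holds.

*Step 1: $g$ is supporting.* We have $\alpha=g(0)\ge0$. If $\alpha=0$, then $\ell_t(0)\le0$ and $\ell_t(a_i)\le0$ for all $t\in N_i$, so (3.1) follows from the bounds $0\le x_t\le a_iy_t$. Hence $\alpha>0$. Also $c_t\ge0$, because $F\cap\mathcal X$ has a point with $x_t>0$, and $x_t$ can be decreased there.

Choose $(\bar y,\bar x)\in F\cap\mathcal X$ with $\sum_t\bar x_t<D$. Every arc with $c_t>0$ has all its modules full, since otherwise its flow could be increased. Let $w^0\in\mathcal Y_<$ count the modules of these arcs in the two classes. Each other arc contributes $-f_t\bar y_t\le0$. Thus $\alpha\le\alpha_1w^0_1+\alpha_2w^0_2$, and so $g(w^0)=0$.

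A module with a small load $\varepsilon>0$ can be added to $(\bar y,\bar x)$ on any arc, so $\ell_t(\varepsilon)\le0$. As $c_t\ge0$, this shows that

$$\ell_t(0)=0\quad\Longrightarrow\quad\ell_t\equiv0.\tag{3.3}$$

*Step 2: conditions 1 and 2 hold.* Keep $\alpha$ fixed, and view (3.2) as a finite linear system in the $2n+2$ unknowns $\alpha_1,\alpha_2,(c_t,f_t)_{t\in N}$. We claim that our solution is a vertex.

Suppose it is the midpoint of two solutions. By Proposition 3.1 both give valid inequalities, and these must be tight on $F$. Their right-hand side is $\alpha\ne0$, so both coincide with (3.1). In both solutions $\alpha_i\ge\max_{t\in N_i}\ell_t(a_i)$. Equality holds at the midpoint, hence in both. This proves the claim.

Choose a set $\mathcal B$ of $2n+2$ linearly independent tight constraints. The unknowns $c_t,f_t$ occur only in the constraints (2.1) of arc $t$. Since the matrix of $\mathcal B$ is non-singular, $\mathcal B$ contains two of these constraints with different arguments of $\ell_t$. Thus $\ell_t\in\mathcal L_i(g)$ for $t\in N_i$. An arc attaining the maximum that defines $\alpha_i$ uses the last line.

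*Step 3: $g$ is Euclidean, up to scaling.* If $g$ has two zeros in $\mathcal Y_\le$, it is of type (A). So assume that $w^0$ is its only zero there. Then at least $2n+1$ constraints of $\mathcal B$ belong to the $n$ arcs, and some arc $t\in N_i$ has three of them. There are two cases.

*Case 1: one of the three is $\ell_t(a_i)\le\alpha_i$.* Put $h=g-c_tr$. By Proposition 2.2, $h\ge0$ on $\mathcal Y_{i>}$, and on $\mathcal Y_=$ we have $h=g>0$. The other two constraints are either those of two points $w,w'\in\mathcal S_i$, or that of one point $w\in\mathcal S_i$ together with $\ell_t(0)\le0$. By (2.3), $h$ vanishes at $w+e_i$ and $w'+e_i$ in the first case, and at $w+e_i$ and $w+2e_i$ in the second. Moreover $h\not\equiv0$, because $g\not\equiv0$ and $g(w^0)=0<r(w^0)$. Hence $g$ is of type (B).

*Case 2: none of the three is $\ell_t(a_i)\le\alpha_i$.* Then at least two come from points of $\mathcal S_i$. The third cannot be $\ell_t(0)\le0$, since by (3.3) those two points would be zeros of $g$. So all three have the form

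$$\alpha_1w_1+\alpha_2w_2+c_t\,r(w)-f_t\le\alpha .$$

The coefficient vector of this constraint is an affine function of $w$. By linear independence, the three points $w$ are therefore not collinear. The affine function $g-\ell_t\circ r$ vanishes at all three, hence everywhere. Thus $g=c_t\,(r-r(w^0))$ with $c_t>0$, and $g\ge0$ on $\mathcal Y_\le$ gives $r(w^0)=\rho$. After dividing (3.1) by $c_t$, the function $g$ is of type (C) and $\ell_t(z)=z-\rho$, as condition 3 requires. ∎

In Case 2 the line $z-\rho$ is not the last line, since $a_i-\rho<a_i=\alpha_i$. That case therefore needs $|N_i|\ge2$. With one arc in each class only types (A) and (B) remain, and we recover the two-arc description of Agra and Constantino (2006a).

The next result is not needed for Theorem 3.3. It shows that the list cannot be shortened.

**Proposition 3.4.** *Every lifted Euclidean inequality defines a non-trivial facet of $\mathcal P$.*

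**Proof.** Name the arcs so that $1\in N_1$ and $2\in N_2$ use the last lines, and let $w^0\in\mathcal Y_<$ be a zero of $g$. Let $p(w)$ be the point with $w_1$ full modules on arc $1$ and $w_2$ on arc $2$. Let $p(w;t,z)$ be that point with one more module, of load $z$, on arc $t$. The inequality is not trivial, since $\alpha>0$ and the tight point $p(w^0)$ has total flow less than $D$.

If $\ell_t$ passes through a point of (2.2) with abscissa $z<a_i$, we obtain a tight point of $\mathcal X$, namely $p(w^0;t,0)$ or $p(w;t,r(w))$. In particular, for $i=1,2$ there is a tight point $q_i$ supported on arcs $1,2$ with $s_i>0$ and $s_j=0$. Start with the following tight points.

- Type (A): $p(w)$ and $p(w')$ for two zeros $w,w'\in\mathcal Y_\le$ of $g$, then $q_1$ and $q_2$.
- Type (B): for two integer points $v$ of the facet of $\operatorname{conv}(\mathcal Y_i)$, the points on arcs $1,2$ with $y=v$, $s_j=0$ and $x_1+x_2=D$, then $p(w^0)$ and $q_j$. The first two have slack $g(v)-\beta_ir(v)=0$.
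- Type (C): with $t$ as in condition 3, the points $p(w;t,r(w))$ for three non-collinear $w\in\mathcal S_i$, then $p(w^0)$, $q_1$ and $q_2$.

Each list is affinely independent, because every point after "then" violates one of the equations $\sum_tx_t=D$, $s_1=0$, $s_2=0$ that all its predecessors satisfy. Since $\alpha>0$, the list is linearly independent. It is therefore a basis of the coordinate space of the two or three arcs involved.

For each remaining arc $u\in N_i$, we add two tight points supported on $\{1,2,u\}$ whose vectors $(y_u,x_u)$ are linearly independent. If $\ell_u$ is not the last line, it passes through two points of (2.2) with different abscissas below $a_i$, and these provide them. If $\ell_u$ is the last line, take two points of the basis with independent $(y_i,x_i)$ and move the modules of arc $i$ to arc $u$. In type (C) these two points may also use the third arc of the basis, which does not affect independence. Altogether we have $2n$ linearly independent tight points. ∎

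**Example 3.5.** Take $a_1=21$, $a_2=76$ and $D=1154$, as in Agra and Constantino (2016), and the type (A) function $g=166-3w_1-11w_2$. The lower hull of (2.2) has the vertices

$$(0,0),(6,0),(14,1),(19,2),(21,3)\quad\text{for } i=1,$$

$$(0,0),(6,0),(14,1),(69,9),(74,10),(76,11)\quad\text{for } i=2.$$

Hence

$$\mathcal L_1(g)=\Big\{0,\ \tfrac{z-6}{8},\ \tfrac{z-9}{5},\ \tfrac{z-15}{2}\Big\},\qquad \mathcal L_2(g)=\Big\{0,\ \tfrac{z-6}{8},\ \tfrac{8z-57}{55},\ \tfrac{z-24}{5},\ \tfrac{z-54}{2}\Big\}.$$

The last lines give the Euclidean inequality $\frac12(x_1-15y_1)+\frac12(x_2-54y_2)\le166$. Each further arc may independently use any line of its class.

**Example 3.6.** Take $a_1=3$, $a_2=5$, $D=7$, $N_1=\{1\}$ and $N_2=\{2,3\}$. Then $\rho=1$, and $\mathcal S_2=\{(1,0),(2,0),(0,1)\}$ is not collinear. Type (C) gives the facet

$$(2x_1-3y_1)+(2x_2-5y_2)+(x_3-y_3)\le6 .$$

Here $r$ is injective on each of $\mathcal Y_\le$, $\mathcal Y_1$ and $\mathcal Y_2$, so $g=r-1$ is of neither type (A) nor type (B). Thus type (C) cannot be omitted.

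## 4. Computing the coefficients

We use the following result of Harvey (1999). For a possibly unbounded polyhedron in $\mathbb R^2$, given by a fixed number of inequalities with integer data of absolute value at most $D$, the integer hull has $\mathcal O(\log D)$ vertices and edges and can be computed in time polynomial in $\log D$.

**Proposition 4.1.** *Up to scaling there are $\mathcal O(\log D)$ Euclidean functions $g$, and each set $\mathcal L_i(g)$ has $\mathcal O(\log D)$ members. All of them can be computed in time polynomial in $\log D$.*

**Proof.** Compute the convex hulls of $\mathcal Y_\le$, $\mathcal Y_<$, $\mathcal Y_i$ and $\mathcal S_i$. Each is an integer hull of the above kind, because $r$ is integer-valued on $\mathbb Z^2$. Types (A) and (C) are read from $\operatorname{conv}(\mathcal Y_\le)$.

For type (B), let $h\ge0$ define a facet of $\operatorname{conv}(\mathcal Y_i)$ that misses $\mathcal Y_=$, a condition that can be checked at the vertices of the facet. The function $g=h+\beta r$ is supporting exactly when

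$$\beta=\max\{-h(w)/r(w):w\in\mathcal Y_<\}\qquad\text{and}\qquad g(0)>0 .$$

The maximum is attained at a vertex of $\operatorname{conv}(\mathcal Y_<)$, since $r>0$ on that polygon.

Finally, the map $w\mapsto(r(w),g(w))$ is affine. So only the vertices of $\operatorname{conv}(\mathcal S_i)$ are needed to compute the lower hull of (2.2). ∎

This also separates a rational point $(y,x)$ from $\mathcal P$ in polynomial time. First check the trivial inequalities. Then, for each Euclidean $g$ and each $t\in N_i$, choose the line $cz-f$ in $\mathcal L_i(g)$ that maximizes $cx_t-fy_t$, and compare the sum of these maxima with $g(0)$.
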